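\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\arsinh}{arsinh}

\title{\LARGE \bf Limits of Learning Genetic Circuit Modules\\
from Heterogeneous Cell Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genetic modules that share ribosomes affect one another, and testing every combination of their inputs is expensive. Wang, Sontag, and Del Vecchio showed that varying one input at a time suffices to (a) identify the modules and (b) predict all combinations. Their model describes one cell, whereas a bulk assay averages over cells that differ. Here, we determine how far their result extends to such averages, assuming that every cell obeys their model exactly and that the data are noiseless. When only gene copy numbers vary, one-at-a-time data can be fitted without error by the wrong modules, while two-at-a-time data always identify the modules. Identification, however, no longer implies prediction. Suppose that induction lowers the free ribosome level by a factor of at most $1+L$, and that $k\ge2$ inputs are varied at a time. The smallest relative prediction error that can be guaranteed for any number of modules is then exactly $1/T_{k+1}(1+2/L)$, where $T_{k+1}$ is a Chebyshev polynomial. A fixed accuracy therefore takes $k=\Theta(\sqrt L)$. When the regulatory functions also vary between cells, we prove that $k=\Theta(L\log L)$ is necessary and sufficient. All lower bounds come from explicit pairs of populations and apply to every learning method.
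\end{abstract}

\section{Introduction}

Synthetic genes in the same cell draw on a common pool of ribosomes, so that inducing one gene lowers the expression of the others \cite{gyorgy,qian}. The response of a circuit with many modules thus depends on the whole combination of its inputs, and the number of combinations grows exponentially. Wang, Sontag, and Del Vecchio \cite{wang} showed that the known form of this competition removes the need to test them all. The unknown module functions and parameters are determined by experiments that vary one input at a time, a property they call modular identifiability. A neural network with the right architecture, trained on such experiments, then predicts arbitrary combinations. They ask what happens in models with further context effects.

One such effect is present in any bulk measurement. Cells in a culture carry different numbers of plasmids \cite{shao}, and an inducer may switch a gene on in some cells and leave it off in others \cite{novick}. Since competition is nonlinear, the average over the culture need not behave like any single cell. One might hope that this discrepancy would show up as a poor fit, or that a few experiments with pairs of inputs would correct it.

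In this paper, we keep the model of \cite{wang} in every cell and ask what can be learned from population means when $k$ inputs are varied at a time. We let $1+L$ bound the factor by which induction can deplete the free ribosomes of a cell. We measure the remaining uncertainty by the \textit{prediction gap} $\Gamma_k$: two populations with identical training data can have outputs that differ by a factor of up to $1+\Gamma_k$. The bound on depletion alone gives $\Gamma_k\le L$.

We first let only the copy numbers vary. There are populations on which the model of \cite{wang} has zero training error, yet reports a fold change of about two for modules whose true fold change is arbitrarily large (Theorem~\ref{thm:one}). Varying two inputs at a time restores modular identifiability (Theorem~\ref{thm:two}). No fixed $k$ restores exact prediction: for every $k\ge2$, Theorem~\ref{thm:cheb} gives
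\[
\Gamma_k^{\rm copy}(L)=\frac{2}{T_{k+1}(1+2/L)-1}.
\]
We then let all the cell's functions and parameters vary. Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
L\erfc\sqrt{5k/L}\;\le\;\Gamma_k^{\rm gen}(L)\;\le\;2L\,(1+1/L)^{1-k}.
\]
Hence the number of inputs that must be varied together for a fixed accuracy is $1$ for identical cells, $\Theta(\sqrt L)$ for variable copy numbers, and $\Theta(L\log L)$ in general. In each case, this many suffice however large the circuit is.

\textbf{Related Work.} The closest work is \cite{wang}. Our examples do not contradict its theorems, which assume that the data come from a single instance of the model. Recent papers study the identifiability of unknown functions in differential equations \cite{loman}, and give sharp intervals for the response of one competitive binding system from one measured profile \cite{khod}. To our knowledge, the number of simultaneous inputs needed for a population has not been studied.

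A population mean of our outputs has the form of a mixed logit model \cite{mcfadden}. Such models have been identified from covariates that vary jointly over an open set \cite{fox,allen20}, which our experiments do not allow. The use of symmetric cross derivatives in Theorem~\ref{thm:two} follows Allen and Rehbeck \cite{allen19}. For unrestricted random utility models on $n$ items, Chierichetti et al.\ \cite{chier} proved that menus of size $\Theta(\sqrt n)$ are necessary and sufficient to predict all menus to a constant additive error. The same threshold arises in approximate inclusion--exclusion \cite{linial}. Those bounds grow with $n$. Ours are independent of $n$, control relative error, and give the dependence on the load $L$.

Among our tools, the duality between polynomial approximation and moment matching is classical; see, e.g., \cite{linial,wu}. Bounding a power series through a multiple zero is in the spirit of \cite{bek}. Proposition~\ref{prop:sigma} starts from the dual polynomial of Bogdanov, Mande, Thaler, and Williamson \cite{bmtw}, which we modify so that it annihilates the rational functions produced by ribosome competition.

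\section{Problem Formulation}

\subsection{General System Formulation}
Consider $n\ge2$ modules with inputs $u\in[0,1]^n$. A \textit{cell} is specified by continuous functions $f_i\colon[0,1]\to(0,\infty)$ and parameters $\theta_i>0$. As in \cite{wang}, its steady-state outputs are
\begin{equation}\label{eq:cell}
G_i(u)=\frac{\theta_if_i(u_i)}{D(u)},\qquad D(u)=1+\sum_{j=1}^nf_j(u_j).
\end{equation}
A \textit{population} $\Sigma$ is a probability distribution on cells with $\E\theta_i<\infty$. It is \textit{homogeneous} if it is concentrated on one cell. All cells receive the same input, and the measured output is
\[
Y(u)=\E\,G(u)\in\mathbb R^n .
\]
Quantities with a hat belong to a second population $\hat\Sigma$, and $e_i$ denotes the $i$\textsuperscript{th} coordinate vector. For $k\ge1$, the training inputs are
\[
\U^k=\{u\in[0,1]^n:\ \text{at most $k$ entries of $u$ are nonzero}\}.
\]
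Thus $\U^1$ is the uni-modular input set of \cite{wang} with reference input $0$. We say that $\Sigma$ and $\hat\Sigma$ \textit{agree} on $\U^k$ if $Y(u)=\hat Y(u)$ for all $u\in\U^k$. This includes the outputs of the modules that are not being varied.

\begin{assumption}[load at most $L$]\label{as:load}
In every cell, $D(0)\le D(u)\le(1+L)D(0)$ for all $u\in[0,1]^n$, where $L>0$.
\end{assumption}

The free ribosome level of a cell is proportional to $1/D(u)$, so the second inequality bounds its depletion. The first is equivalent to $f_j(u_j)\ge f_j(0)$ for all $j$, that is, the reference input is the off state. For a repressor, this is arranged by reversing the input axis.

\subsection{Prediction Gap}
\begin{definition}
The \textit{prediction gap} $\Gamma_k(L)$ of a class of populations is the supremum of
\[
Y_i(u)/\hat Y_i(u)-1
\]
over all $n$, $i$, and $u\in[0,1]^n$, and over all pairs $\Sigma,\hat\Sigma$ in the class that satisfy Assumption~\ref{as:load} and agree on $\U^k$.
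\end{definition}

Suppose that the values of $Y_i(u)$ compatible with the data have infimum $a$ and supremum $b$. The best prediction is then $2ab/(a+b)$, with worst-case relative error $(b-a)/(a+b)$. Hence the smallest relative error that any method can guarantee on the class is
\begin{equation}\label{eq:minimax}
\Gamma_k/(2+\Gamma_k).
\end{equation}
Under Assumption~\ref{as:load}, we have $G_i(u)/G_i(u_ie_i)\in[1/(1+L),1]$ in every cell. Since $u_ie_i\in\U^1$, it follows that $\Gamma_k(L)\le L$. We write $\Gamma_k^{\rm gen}$ for the gap of the class of all populations.

\section{Model Structure Derivation}
In this section, we single out the populations in which only gene dosage varies. The mass-action derivation in \cite{wang} gives
\[
\theta_i=\frac{R_Tk_i}{\gamma_i},\qquad
f_i(u_i)=\frac{[\mathrm{DNA}_i]}{K_i\delta_i(1+H)}\,\bar f_i(u_i).
\]
Here $R_T$ is the total ribosome concentration, $H$ is the demand of the host genes, $\bar f_i$ is the regulatory function of promoter $i$, and $k_i,\gamma_i,K_i,\delta_i$ are kinetic constants. Variation in $[\mathrm{DNA}_i]$, or in $H$, multiplies $f_i$ by a random factor and leaves its shape unchanged. This leads to the following assumption.

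\begin{assumption}[copy-number population]\label{as:copy}
The vector $\theta$ is the same in all cells, and $f_i(u_i)=c_ih_i(u_i)$. The fold-change functions $h_i$ are the same in all cells, and are positive, continuous, and non-constant, with $h_i(0)=1$. The random vector $c\in(0,\infty)^n$ has finite mean.
\end{assumption}

The functions $h_i$, the vector $\theta$, and the distribution of $c$ are all unknown. We write $\Gamma_k^{\rm copy}$ for the gap of this class. Since the scale of $f_i$ is now random, we adapt the definition in \cite{wang} as follows.

\begin{definition}
Copy-number populations are \textit{modularly identifiable} on $\U^k$ if any two that agree on $\U^k$ have the same $h_1,\dots,h_n$ and the same $\theta$.
\end{definition}

Define the basal shares $p_i=c_i/(1+\sum_jc_j)$ and let $t_i=h_i(u_i)-1$. Then $D(u)/D(0)=1+p\cdot t$, and
\begin{equation}\label{eq:share}
Y_i(u)=\theta_i(1+t_i)\,\E\frac{p_i}{1+p\cdot t}.
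\end{equation}
Conversely, every positive vector $p$ with $\sum_jp_j<1$ arises from $c_i=p_i/(1-\sum_jp_j)$. We may therefore specify examples through $p$. If $p$ takes finitely many values, then $c$ has finite mean.

\section{Case of Variable Copy Numbers}

\subsection{One Input at a Time}
We begin with a condition under which one-at-a-time data show no trace of heterogeneity. Let $\pi_i=\E p_i$.

\begin{proposition}\label{prop:neutral}
Suppose that a copy-number population satisfies
\begin{equation}\label{eq:neutral}
\E[p_i\mid p_j]=\frac{\pi_i}{1-\pi_j}(1-p_j)\quad\text{for all } i\ne j .
\end{equation}
Then it agrees on $\U^1$ with the homogeneous population that has shares $\pi$, parameters $\theta$, and fold-change functions
\begin{equation}\label{eq:hhat}
\hat h_j=\frac{(1-\pi_j)(1-s_j)}{\pi_js_j},\quad
s_j=\E\frac{1-p_j}{1-p_j+p_jh_j}.
\end{equation}
If $p_j$ is not almost surely constant, then $1<\hat h_j<h_j$ wherever $h_j>1$.
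\end{proposition}
\begin{proof}
For $u=u_je_j$, equations \eqref{eq:share} and \eqref{eq:neutral} give
\[
Y_j=\theta_j(1-s_j),\qquad Y_i=\frac{\theta_i\pi_is_j}{1-\pi_j}\quad(i\ne j).
\]
The same formulas hold for the homogeneous population, with $s_j$ replaced by $(1-\pi_j)/(1-\pi_j+\pi_j\hat h_j)$. By \eqref{eq:hhat}, this equals $s_j$. As a function of the value $h_j$, the quantity $s_j\in(0,1)$ is continuous, strictly decreasing, and equal to $1-\pi_j$ at $h_j=1$. Hence $\hat h_j$ is a positive, continuous, strictly increasing function of $h_j$ that equals $1$ at $h_j=1$.

For $h_j>1$, the integrand defining $s_j$ is strictly convex in $p_j$. If $p_j$ is not constant, Jensen's inequality gives $s_j>(1-\pi_j)/(1-\pi_j+\pi_jh_j)$, and so $\hat h_j<h_j$.
\end{proof}

\vspace{\baselineskip}

Condition \eqref{eq:neutral} is a weak form of neutrality for random proportions \cite{connor}, and it holds for every Dirichlet distribution. It therefore covers $c_i=g_i/g_0$, where $g_0,\dots,g_n$ are independent gamma variables with a common scale and $g_0$ has shape greater than $1$. The next theorem shows that the resulting errors can be large.

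\begin{theorem}\label{thm:one}
Let $n\ge2$, and let $h$ be continuous with $1=h(0)\le h\le h(1)=1+L$. For each $\eta\in(0,1)$, there are a copy-number population with all $h_i=h$ and a homogeneous population with all $\hat h_i=\hat h\ne h$ that satisfy Assumption~\ref{as:load} and agree on $\U^1$. They can be chosen so that
\begin{equation}\label{eq:flat}
\lim_{\eta\to0}\hat h=\frac{2nh}{n+1+(n-1)h}<\frac{2n}{n-1}
\end{equation}
and, at $u=(1,\dots,1,0)$,
\[
\lim_{n\to\infty}\lim_{\eta\to0}\frac{\hat Y_n(u)}{Y_n(u)}=1+\frac{L^2}{4(1+L)} .
\]
In particular, modular identifiability fails on $\U^1$ for every $n\ge2$.
\end{theorem}
\begin{proof}
Take all $\theta_i=1$. Let $J$ be a uniformly random two-element subset of $\{0,1,\dots,n\}$, and set
\[
p_i=\frac{\eta}{n+1}+\frac{1-\eta}{2}\,\mathbf 1\{i\in J\},\qquad 0\le i\le n .
\]
These variables are positive, exchangeable, and sum to $1$. Thus $p_1,\dots,p_n$ are valid shares, $\pi_i=1/(n+1)$, and $\E[p_i\mid p_j]=(1-p_j)/n$, which is \eqref{eq:neutral}. Proposition~\ref{prop:neutral} supplies the homogeneous population. Both populations satisfy Assumption~\ref{as:load} because $1\le\hat h\le h\le1+L$.

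Since $\Pr(j\in J)=2/(n+1)$, we have $1-s_j\to2h/((n+1)(1+h))$ as $\eta\to0$. Substituting into \eqref{eq:hhat} gives \eqref{eq:flat}. At $u=(1,\dots,1,0)$, only cells with $n\in J$ contribute to $Y_n$ in the limit. Separating the case $J=\{0,n\}$ from the others, we find
\begin{gather}
\lim_{\eta\to0}Y_n(u)=\frac1{n(n+1)}\Big(1+\frac{2(n-1)}{2+L}\Big),\label{eq:true}\\
\hat Y_n(u)=\frac1{2+(n-1)\hat h(1)} .\label{eq:pred}
\end{gather}
Letting $\eta\to0$ and then $n\to\infty$ gives $nY_n\to2/(2+L)$ and $n\hat Y_n\to(2+L)/(2+2L)$. The ratio tends to $(2+L)^2/(4+4L)$, as claimed.
\end{proof}

\subsection{Modular Identifiability}
In this section, we show that pairs of inputs remove the ambiguity in the modules. Assumption~\ref{as:load} is not needed.

\begin{theorem}\label{thm:two}
For every $n\ge2$, copy-number populations are modularly identifiable on $\U^2$.
\end{theorem}
\begin{proof}
Define
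\[
\rho_i(v)=\frac{c_ie^{v_i}}{1+\sum_jc_je^{v_j}},\qquad P_i(v)=\E\rho_i(v),
\]
so that $Y_i(u)=\theta_iP_i(v)$ at $v_j=\log h_j(u_j)$. For complex $v$ with all $|\mathrm{Im}\,v_j|<\pi/3$, we have $\mathrm{Re}\,e^{v_j}\ge|e^{v_j}|/2$, and hence $|\rho_i|\le2$. Therefore $P_i$ is analytic there and can be differentiated under the expectation. For real $v$ and $j\ne i$, this gives $\partial_iP_i=\E[\rho_i(1-\rho_i)]>0$ and
\begin{equation}\label{eq:sym}
\partial_jP_i=\partial_iP_j=-\E[\rho_i\rho_j]<0 .
\end{equation}
The function $a_i(x)=\theta_iP_i(xe_i)$ is thus analytic on $\mathbb R$ with positive derivative. By monotone convergence,
\begin{gather}
\lim_{x\to\infty}a_i(x)=\theta_i,\label{eq:right}\\
\lim_{x\to-\infty}e^{-x}a_i(x)=\theta_i\E\frac{c_i}{1+\sum_{j\ne i}c_j}\in(0,\infty).\label{eq:left}
\end{gather}

Now suppose that $\Sigma$ and $\hat\Sigma$ agree on $\U^2$. Agreement on the $i$\textsuperscript{th} axis gives $\log\hat h_i=\psi_i(\log h_i)$, where $\psi_i=\hat a_i^{-1}\circ a_i$. This function is smooth near the nondegenerate interval $I_i=\log h_i([0,1])$, with $\psi_i'>0$ and $\psi_i(0)=0$. Fix $j\ne i$. For $x\in I_i$, $y\in I_j$, and $l\in\{i,j\}$, we have
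\[
\theta_lP_l(xe_i+ye_j)=\hat\theta_l\hat P_l\big(\psi_i(x)e_i+\psi_j(y)e_j\big).
\]
Differentiate the equation for $l=i$ in $y$ and the equation for $l=j$ in $x$. Dividing the results and using \eqref{eq:sym} for both populations, we obtain
\[
\frac{\theta_i}{\theta_j}=\frac{\hat\theta_i\,\psi_j'(y)}{\hat\theta_j\,\psi_i'(x)} .
\]
Hence $\psi_i'$ is a constant $\lambda_i>0$, and $a_i(x)=\hat a_i(\lambda_ix)$ on $I_i$. By analyticity, this identity holds on $\mathbb R$. Then \eqref{eq:right} gives $\theta_i=\hat\theta_i$, and \eqref{eq:left} forces $\lambda_i=1$. Thus $\hat h_i=h_i$.
\end{proof}

\subsection{Prediction of Unseen Combinations}
For identical cells, knowing the modules determines every output. In a population, the output also depends on the joint distribution of all the copy numbers. The next theorem computes the uncertainty that remains. Recall that $T_d(\cos x)=\cos dx$ and $T_d(\cosh x)=\cosh dx$.

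\begin{theorem}\label{thm:cheb}
For all $L>0$ and $k\ge2$,
\[
\Gamma_k^{\rm copy}(L)=\frac2{\tau-1},\qquad\tau=T_{k+1}(1+2/L).
\]
Equivalently, the optimal relative error \eqref{eq:minimax} is $1/\tau$.
\end{theorem}
\begin{proof}
Define a polynomial $Q$ of degree $k$ by
\begin{equation}\label{eq:Q}
(1+x)Q(x)=1-T_{k+1}(1-2x/L)/\tau .
\end{equation}
This is possible because the right-hand side vanishes at $x=-1$. On $[0,L]$, that side lies between $1-1/\tau$ and $1+1/\tau$.

\textit{Upper bound.} Let $\Sigma$ and $\hat\Sigma$ agree on $\U^k$. By Theorem~\ref{thm:two}, they have the same $\theta$ and $h_j$. For $\|t\|_\infty<1$,
\[
W_i(t):=\E\frac{p_i}{1+p\cdot t}=\sum_{r\ge0}(-1)^r\E\big[p_i(p\cdot t)^r\big].
\]
The range of each $h_j-1$ contains an interval $[0,\epsilon]$ with $\epsilon>0$. By \eqref{eq:share}, $W_i=\hat W_i$ at every $t\in[0,\epsilon]^n$ with at most $k$ nonzero entries. The two power series therefore have the same coefficient for every monomial in at most $k$ variables, and in particular for every monomial of degree at most $k$. It follows that $\E[p_iQ(p\cdot t)]=\E[\hat p_iQ(\hat p\cdot t)]$ for all $t\in\mathbb R^n$.

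If $t$ comes from an input $u\in[0,1]^n$, then $p\cdot t$ and $\hat p\cdot t$ lie in $[0,L]$. Hence
\[
(1-1/\tau)W_i(t)\le\E[p_iQ(p\cdot t)]\le(1+1/\tau)\hat W_i(t),
\]
and $Y_i(u)/\hat Y_i(u)\le(\tau+1)/(\tau-1)$.

\textit{Lower bound.} Let $x_r=\frac L2(1-\cos\frac{r\pi}{k+1})$ for $0\le r\le k+1$. The divided-difference weights $1/\prod_{s\ne r}(x_r-x_s)$ alternate in sign and annihilate all polynomials of degree at most $k$. After normalization, they give a probability measure $\mu_+$ on the nodes with even $r$ and a probability measure $\mu_-$ on the nodes with odd $r$, with equal moments up to order $k$. Put $w_\pm=\int(1+x)^{-1}d\mu_\pm$. By \eqref{eq:Q}, $(1+x_r)Q(x_r)=1-(-1)^r/\tau$. Since $\int Q\,d\mu_+=\int Q\,d\mu_-$, we obtain
\begin{equation}\label{eq:w}
w_+/w_-=(\tau+1)/(\tau-1).
\end{equation}

Let $n=m+1$ and $0<\eta<1/2$. For each cell, draw a uniformly random sign $S$, then $X$ from $\mu_S$, and then conditionally independent bits $Z_1,\dots,Z_m$ with mean $X/L$. In both populations, take all $\theta_i=1$ and
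\[
p_j=\frac{\eta+Z_j}{4m},\quad h_j(u_j)=1+4(1-2\eta)Lu_j\quad(j\le m),
\]
together with $h_n(u_n)=1+\eta Lu_n$. In $\Sigma$, set $p_n=1/2$ if $S=+$ and $p_n=\eta/2$ otherwise. In $\hat\Sigma$, exchange these two values. The shares sum to less than $1$, and
\[
0\le p\cdot t\le(1+\eta)(1-2\eta)L+\eta L/2\le L .
\]

Let $u\in\U^k$ have support $A$. By \eqref{eq:share}, $Y_i(u)$ depends only on the distribution of $(p_j)_{j\in A\cup\{i\}}$. If $n\notin A\cup\{i\}$, this is the same random vector in both populations. Otherwise, it involves $p_n$ and at most $k$ of the bits. Given $X$, the probability of any pattern of these bits is a polynomial in $X$ of degree at most $k$. The bits are therefore jointly independent of $S$, and hence of $p_n$. Moreover, $p_n$ is uniform on $\{1/2,\eta/2\}$ in both populations. Thus $\Sigma$ and $\hat\Sigma$ agree on $\U^k$.

Finally, take $u=(1,\dots,1,0)$, and let $m\to\infty$ and then $\eta\to0$. By the law of large numbers, $p\cdot t\to X$. Bounded convergence gives $Y_n(u)\to w_+/4$ and $\hat Y_n(u)\to w_-/4$, and \eqref{eq:w} completes the proof.
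\end{proof}

\vspace{\baselineskip}

The gap can also be written as $1/\sinh^2((k+1)\arsinh L^{-1/2})$. For fixed $\epsilon>0$ and $L\to\infty$, the least $k$ with $\Gamma_k^{\rm copy}(L)\le\epsilon$ is therefore
\[
(1+o(1))\sqrt L\,\arsinh(\epsilon^{-1/2}).
\]
For $k=1$, the formula equals $L^2/(4+4L)$, which is still a lower bound on the gap by Theorem~\ref{thm:one}.

\subsection{Example}
Take $n=5$ modules with ninefold induction, so that $L=8$, and let $\eta\to0$ in Theorem~\ref{thm:one}. The homogeneous model fits all one-at-a-time data exactly. By \eqref{eq:flat}, it reports a fold change of $15/7\approx2.1$ instead of $9$. With four modules induced, \eqref{eq:pred} predicts $7/74\approx0.095$ for the fifth output, whereas the true value \eqref{eq:true} is $0.06$.

For the same load and any number of modules, Theorem~\ref{thm:cheb} gives the optimal relative error $2/(2^{k+1}+2^{-k-1})$. This is about $25\%$ for pairs of inputs, and it first falls below $5\%$ at $k=5$. Light loads are more favorable. For $L=1$, pairs already guarantee an error of $1/T_3(3)=1/99$.

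\section{Case of General Variability}

\subsection{Motivation: Modules That Respond in Only Some Cells}
We now drop Assumption~\ref{as:copy}. One-at-a-time data then give no improvement on the bound $\Gamma_1\le L$, even for two modules. Let $\chi_1,\chi_2$ be fair bits that indicate whether each module responds in a given cell. For $0<\eta<1/2$, set $\theta_i=1$ and
\begin{gather*}
x_1=\eta L\chi_1u_1,\qquad x_2=(1-\eta)L\chi_2u_2,\\
f_i=(\eta^2+x_i)/(1-2\eta^2).
\end{gather*}
Then $G_i=(\eta^2+x_i)/(1+x_1+x_2)$. Take $\chi_1=1-\chi_2$ in $\Sigma$ and $\chi_1=\chi_2$ in $\hat\Sigma$. These populations agree on $\U^1$, where only one bit matters. As $\eta\to0$, we have $Y_1(1,1)/\hat Y_1(1,1)\to1+L$. Hence $\Gamma_1^{\rm gen}(L)=L$.

\subsection{Upper Bound}
The gap nevertheless decays geometrically in $k$, at a rate that does not depend on the number of modules.

\begin{theorem}\label{thm:upper}
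For all $L>0$ and $k\ge1$,
\[
\Gamma_k^{\rm gen}(L)\le2Lq^{k-1},\qquad q=L/(1+L).
\]
\end{theorem}
\begin{proof}
Fix $i$ and $u$, and let $V=\{1,\dots,n\}\setminus\{i\}$. For $A\subseteq V$, let $u^A$ equal $u$ on $A\cup\{i\}$ and $0$ elsewhere. In each cell, put
\[
x_j=\big(f_j(u_j)-f_j(0)\big)/D(u^\emptyset),\qquad j\in V.
\]
By Assumption~\ref{as:load}, $x_j\ge0$ and $\sum_jx_j\le L$. Also,
\[
G_i(u^A)=\frac{G_i(u^\emptyset)}{1+\sum_{j\in A}x_j}.
\]

Draw a cell from the population reweighted by the density $G_i(u^\emptyset)/Y_i(u^\emptyset)$. Given the cell, start independent exponential clocks with rates $x_j$, $j\in V$, and a reference clock with rate $1$. Call a clock early if it rings before the reference clock, and let $N$ be the number of early clocks. Then
\[
F(A):=\frac{Y_i(u^A)}{Y_i(u^\emptyset)}=\Pr(\text{no clock in $A$ is early}).
\]
By inclusion--exclusion,
\[
\E\binom Ns=\sum_{B\subseteq V,\,|B|=s}\ \sum_{A\subseteq B}(-1)^{|A|}F(A).
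\]
The data on $\U^k$ thus determine $\E\binom Ns$ for $s\le k-1$.

The clocks are memoryless and have total rate at most $L$, so $\Pr(N\ge r+1)\le q\Pr(N\ge r)$. The sequence $b_r=q^{-r}\Pr(N\ge r)$ is therefore nonincreasing. It starts at $1$ and is eventually $0$. Hence the polynomial
\[
\varphi(z)=\sum_{r\ge0}(b_r-b_{r+1})z^r
\]
has nonnegative coefficients that sum to $1$, and $|\varphi|\le1$ on the closed unit disk. Moreover,
\begin{align*}
\varphi(z)&=1+\frac{z-1}q\,\E\sum_{r=0}^{N-1}(z/q)^r\\
&=1+\frac{z-1}q\sum_{s\ge1}\E\binom Ns\,(z/q-1)^{s-1}.
\end{align*}

If $\Sigma$ and $\hat\Sigma$ agree on $\U^k$, then $\varphi-\hat\varphi$ vanishes to order at least $k-1$ at $z=q$. Divide it by $((z-q)/(1-qz))^{k-1}$, which has modulus $1$ on the unit circle. The maximum modulus principle gives $|\varphi(0)-\hat\varphi(0)|\le2q^{k-1}$. Finally, $F(V)=\Pr(N=0)=1-q+q\varphi(0)$, and so
\[
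\frac{Y_i(u)}{\hat Y_i(u)}-1=\frac{F(V)-\hat F(V)}{\hat F(V)}\le\frac{2q^k}{1-q}=2Lq^{k-1}.
\]
\end{proof}

\subsection{Lower Bound}
We now show that the decay in Theorem~\ref{thm:upper} cannot be improved to the scale $k\approx\sqrt L$ of Theorem~\ref{thm:cheb}. We use cells in which $j$ randomly chosen modules respond, each with load $L/j$. Under full induction, all cells with $j\ge1$ carry the same load, while those with $j=0$ carry none. The training data will depend on $j$ only through the rational functions $B_0=1$ and
\begin{equation}\label{eq:B}
B_r(j)=\prod_{l=1}^r\frac{L(j-l+1)}{j+lL},\qquad1\le r\le k .
\end{equation}
The next proposition shows that these functions cannot detect a large mass at $j=0$. Here $\erfc x=\frac2{\sqrt\pi}\int_x^\infty e^{-y^2}dy$.

\begin{proposition}\label{prop:sigma}
Let $L>0$ and $k\ge1$. For all sufficiently large $m$, there is a real vector $\sigma=(\sigma_0,\dots,\sigma_m)$ such that
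\begin{gather*}
\sum_j|\sigma_j|\le1,\qquad\sigma_0\ge\tfrac12\erfc\sqrt{5k/L},\\
\sum_j\sigma_jB_r(j)=0\qquad(0\le r\le k).
\end{gather*}
\end{proposition}
\begin{proof}
We first cancel the poles in \eqref{eq:B} with a polynomial that is bounded on $[0,m]$. For $1\le l\le k$, let $d_l=\lceil0.77\sqrt{m/(lL)}\,\rceil$ and
\[
M_l(x)=1-\left(\frac{T_{d_l}(1-2x/m)-1}{T_{d_l}(1+2lL/m)-1}\right)^2 .
\]
Then $M_l(0)=1$ and $M_l(-lL)=0$. As $m\to\infty$,
\[
T_{d_l}(1+2lL/m)=\cosh\big(2d_l\arsinh\sqrt{lL/m}\big)
\]
tends to $\cosh1.54>2.43>1+\sqrt2$. For large $m$, the denominator in $M_l$ thus exceeds $\sqrt2$. For $x\in[0,m]$, the numerator lies in $[-2,0]$, and so $|M_l(x)|\le1$.

Put $M=\prod_lM_l$, which has degree $d=2\sum_ld_l$. The numerator and denominator of $B_r$ have the same degree, and the denominator divides $M$. Hence $MB_r$ is a polynomial of degree $d$ for each $r\le k$. Also,
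\[
\frac d{\sqrt m}\to\delta:=1.54\sum_{l=1}^k\frac1{\sqrt{lL}}\le3.08\sqrt{k/L}.
\]

Next, we use the construction of \cite{bmtw}. For $z\in\{0,1\}^m$, let $|z|=\sum_lz_l$ and $\chi_A(z)=(-1)^{\sum_{l\in A}z_l}$. Let $\mathcal H$ be the family of sets $A\subseteq\{1,\dots,m\}$ with $|A|<(m-d)/2$, which is nonempty for large $m$. Define
\[
\omega(z)=\frac{(-1)^{|z|}}{2^m|\mathcal H|}\Big(\sum_{A\in\mathcal H}\chi_A(z)\Big)^2 .
\]
The functions $\chi_A$ are orthogonal, so $\sum_z|\omega(z)|=1$. The square is a linear combination of the $\chi_A$ with $|A|<m-d$, and multiplication by $(-1)^{|z|}$ replaces each $A$ by its complement. Thus $\omega$ is orthogonal to every polynomial in $z$ of degree at most $d$.

Set $\sigma_j=M(j)\sum_{|z|=j}\omega(z)$. Then $\sum_j|\sigma_j|\le1$, and
\[
\sum_j\sigma_jB_r(j)=\sum_z\omega(z)\,(MB_r)(|z|)=0 .
\]
By the central limit theorem, $\sigma_0=|\mathcal H|/2^m$ tends to $\frac12\erfc(\delta/\sqrt2)$. Since $\delta^2/2<4.75\,k/L$, the bound on $\sigma_0$ holds for large $m$.
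\end{proof}

\vspace{\baselineskip}

In the next theorem, we turn $\sigma$ into two populations with continuous module functions that agree exactly on all of $\U^k$, including at intermediate input levels.

\begin{theorem}\label{thm:lower}
For all $L>0$ and $k\ge1$,
\[
\Gamma_k^{\rm gen}(L)\ge L\erfc\sqrt{5k/L}.
\]
The bound holds even if all $\theta_i$ are known to equal $1$ in every cell.
\end{theorem}
\begin{proof}
Fix $m>k$ and $\sigma$ as in Proposition~\ref{prop:sigma}. Let $n=m+1$ and $0<\eta<1$.

\textit{The responding modules.} For each cell, draw $j$ uniformly from $\{0,\dots,m\}$, and then a uniformly random set $R\subseteq\{1,\dots,m\}$ of size $j$. Independently, draw independent thresholds $\xi_1,\dots,\xi_m$, uniform on $[-\eta,1]$. Define the steep responses
\[
\lambda_l(u_l)=\min\big\{1,\max\{0,(u_l-\xi_l)/\eta\}\big\}.
\]
Set $x_l(u_l)=(L/j)\lambda_l(u_l)$ for $l\in R$, and $x_l=0$ otherwise. Let $X(u)=\sum_{l\le m}x_l(u_l)\in[0,L]$, and put
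\[
g^\eta(j,u)=\E\big[(1+X(u))^{-1}\,\big|\,j\big].
\]
The variable $\lambda_l(u_l)$ equals $0$ with probability $(1-u_l)/(1+\eta)$, equals $1$ with probability $u_l/(1+\eta)$, and is otherwise uniform on $(0,1)$. Its distribution is affine in $u_l$. Hence $g^\eta(j,u)$ is affine in each of $u_1,\dots,u_m$, and it is also symmetric in them.

Let $g_s^\eta\in\mathbb R^{m+1}$ be the vector $g^\eta(\cdot,u)$ when $s$ of these inputs equal $1$ and the rest equal $0$. By the preceding observations, $g^\eta(\cdot,u)$ lies in the span of $g_0^\eta,\dots,g_k^\eta$ for every $u\in\U^k$.

\textit{The limit $\eta\to0$.} We have $g_s^\eta\to g_s$, where $g_s(0)=1$ and, for $j\ge1$,
\[
g_s(j)=\E\Big[\frac1{1+NL/j}\,\Big|\,j\Big],\quad N=|R\cap\{1,\dots,s\}| .
\]
Newton's forward difference formula gives, for $a>0$,
\[
\frac1{1+aN}=\sum_{r\ge0}(-1)^r\binom Nr\frac{r!\,a^r}{\prod_{l=1}^r(1+la)} .
\]
Given $j$, the mean of $\binom Nr$ is $\binom sr\binom jr/\binom mr$. Taking $a=L/j$, we obtain for $s\le k$
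\[
g_s(j)=\sum_{r=0}^s(-1)^r\frac{\binom sr}{\binom mr}B_r(j).
\]
This also holds at $j=0$, where $B_r(0)=0$ for $r\ge1$.

The vectors $B_0,\dots,B_k$ are linearly independent, since $B_r(j)=0$ for $j<r$ and $B_r(r)\ne0$. Hence $g_0,\dots,g_k$ are linearly independent and orthogonal to $\sigma$. Let $\sigma^\eta$ be the orthogonal projection of $\sigma$ onto $\{g_0^\eta,\dots,g_k^\eta\}^\perp$. The Gram matrix of these vectors has an invertible limit, so $\sigma^\eta\to\sigma$.

\textit{The two populations.} Module $n$ is a constitutive reporter whose strength depends on $j$. Set $b=(\eta+\max\{\sigma_j^\eta,0\})/4$ in $\Sigma$, and $b=(\eta+\max\{-\sigma_j^\eta,0\})/4$ in $\hat\Sigma$. For small $\eta$, we have $0<b\le1/2$. In both populations, take all $\theta_i=1$ and
\[
f_l(u_l)=\frac{\frac1{4m}+x_l(u_l)}{3/4-b}\quad(l\le m),\qquad f_n=\frac b{3/4-b}.
\]
These functions are positive, continuous, and nondecreasing. Since $D(u)=(1+X(u))/(3/4-b)$, Assumption~\ref{as:load} holds. By \eqref{eq:cell},
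\[
G_l(u)=\frac{\frac1{4m}+x_l(u_l)}{1+X(u)},\qquad G_n(u)=\frac b{1+X(u)} .
\]
The first $m$ outputs do not involve $b$, so their means coincide at every input. For the last output,
\[
Y_n(u)-\hat Y_n(u)=\frac1{4(m+1)}\sum_j\sigma_j^\eta\,g^\eta(j,u).
\]
This vanishes on $\U^k$ by the choice of $\sigma^\eta$. Thus $\Sigma$ and $\hat\Sigma$ agree on $\U^k$.

\textit{Full induction.} We have $g_m(0)=1$, and $g_m(j)=1/(1+L)$ for $j\ge1$. Since $\sigma$ is orthogonal to $B_0=1$, its positive and negative parts have the same total mass $\mu\in(0,1/2]$. At $u=(1,\dots,1)$, we therefore obtain
\[
\lim_{\eta\to0}\frac{Y_n(u)}{\hat Y_n(u)}
=\frac{\sigma_0+(\mu-\sigma_0)/(1+L)}{\mu/(1+L)}
=1+\frac{L\sigma_0}\mu .
\]
By Proposition~\ref{prop:sigma}, $L\sigma_0/\mu\ge2L\sigma_0\ge L\erfc\sqrt{5k/L}$.
\end{proof}

\vspace{\baselineskip}

Two consequences follow as $L\to\infty$. First, if $k=o(L)$, then $\Gamma_k^{\rm gen}(L)=(1-o(1))L$. In the worst case, all experiments with $k$ inputs then leave almost the same uncertainty as Assumption~\ref{as:load} and a single dose response. Second, recall that $\log\erfc x=-(1+o(1))x^2$ as $x\to\infty$. For fixed $\epsilon>0$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the least $k$ with $\Gamma_k^{\rm gen}(L)\le\epsilon$ satisfies
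\[
\big(\tfrac15-o(1)\big)L\log L\le k\le(1+o(1))L\log L,
\]
where the logarithm is natural.

\section{Conclusion}
In this paper, we determined how far the one-at-a-time guarantee of \cite{wang} extends from identical cells to bulk measurements of a heterogeneous population. Its two conclusions separate. With variable copy numbers, identifying the modules takes exactly two inputs at a time, whereas predicting all combinations to a fixed accuracy takes $\Theta(\sqrt L)$. If the regulatory functions also vary, prediction takes $\Theta(L\log L)$.

For experiment design, this means that a perfect fit to one-at-a-time data does not validate the learned modules. It also means that the number of simultaneous inputs needed can be bounded in terms of the ribosome load alone, whatever the size of the circuit.

Our gaps are worst-case quantities, and the lower bounds in Theorems~\ref{thm:cheb} and~\ref{thm:lower} use many modules with correlated variability. Particular populations may be easier to predict. The lower bounds remain valid under measurement noise, but the upper bounds and Theorem~\ref{thm:two} assume exact data, and we have not analyzed their sensitivity to noise. We also leave open the exact value of $\Gamma_1^{\rm copy}(L)$, which lies between $L^2/(4+4L)$ and $L$, and the constant in front of $L\log L$. Finally, flow cytometry records distributions of outputs as well as their means, and it remains to be seen how much it lowers these thresholds.

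\begin{thebibliography}{99}

\bibitem{gyorgy} A. Gy\"orgy, J. I. Jim\'enez, J. Yazbek, H.-H. Huang, H. Chung, R. Weiss, and D. Del Vecchio, ``Isocost lines describe the cellular economy of genetic circuits,'' \emph{Biophysical Journal}, vol. 109, no. 3, pp. 639--646, 2015.

\bibitem{qian} Y. Qian, H.-H. Huang, J. I. Jim\'enez, and D. Del Vecchio, ``Resource competition shapes the response of genetic circuits,'' \emph{ACS Synthetic Biology}, vol. 6, no. 7, pp. 1263--1272, 2017.

\bibitem{wang} J. Wang, E. D. Sontag, and D. Del Vecchio, ``Learning genetic circuit modules with neural networks,'' arXiv:2509.19601, 2025.

\bibitem{shao} B. Shao \emph{et al.}, ``Single-cell measurement of plasmid copy number and promoter activity,'' \emph{Nature Communications}, vol. 12, art. 1475, 2021.

\bibitem{novick} A. Novick and M. Weiner, ``Enzyme induction as an all-or-none phenomenon,'' \emph{Proceedings of the National Academy of Sciences}, vol. 43, no. 7, pp. 553--566, 1957.

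\bibitem{loman} T. E. Loman, A. P. Browning, and R. E. Baker, ``Structural functional identifiability and model discovery in differential equation models,'' arXiv:2606.30289, 2026.

\bibitem{khod} Z. Khodagholi and N. Yousefi, ``What one binding profile can and cannot tell us,'' arXiv:2612.37060, 2026.

\bibitem{mcfadden} D. McFadden and K. Train, ``Mixed MNL models for discrete response,'' \emph{Journal of Applied Econometrics}, vol. 15, no. 5, pp. 447--470, 2000.

\bibitem{fox} J. T. Fox, K. Kim, S. P. Ryan, and P. Bajari, ``The random coefficients logit model is identified,'' \emph{Journal of Econometrics}, vol. 166, no. 2, pp. 204--212, 2012.

\bibitem{allen20} R. Allen and J. Rehbeck, ``Identification of random coefficient latent utility models,'' arXiv:2003.00276, 2020.

\bibitem{allen19} R. Allen and J. Rehbeck, ``Identification with additively separable heterogeneity,'' \emph{Econometrica}, vol. 87, no. 3, pp. 1021--1054, 2019.

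\bibitem{chier} F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins, ``Tight bounds for learning RUMs from small slates,'' in \emph{Advances in Neural Information Processing Systems}, vol. 37, 2024.

\bibitem{linial} N. Linial and N. Nisan, ``Approximate inclusion-exclusion,'' \emph{Combinatorica}, vol. 10, no. 4, pp. 349--365, 1990.

\bibitem{wu} Y. Wu and P. Yang, ``Minimax rates of entropy estimation on large alphabets via best polynomial approximation,'' \emph{IEEE Transactions on Information Theory}, vol. 62, no. 6, pp. 3702--3720, 2016.

\bibitem{bek} P. Borwein, T. Erd\'elyi, and G. K\'os, ``Littlewood-type problems on $[0,1]$,'' \emph{Proceedings of the London Mathematical Society}, vol. 79, no. 1, pp. 22--46, 1999.

\bibitem{bmtw} A. Bogdanov, N. S. Mande, J. Thaler, and C. Williamson, ``Approximate degree, secret sharing, and concentration phenomena,'' arXiv:1906.00326, 2019.

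\bibitem{connor} R. J. Connor and J. E. Mosimann, ``Concepts of independence for proportions with a generalization of the Dirichlet distribution,'' \emph{Journal of the American Statistical Association}, vol. 64, no. 325, pp. 194--206, 1969.

\end{thebibliography}
\end{document}
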